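# Spontaneous Splitting of Balanced Clusters in Strongly Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coupling of a noisy neuronal network diverges, voltages are expected to concentrate at attractive points where the synaptic currents cancel. We ask what happens when the network's own evolution carries such a cluster to a fold, where attractivity fails. We consider neurons with a scalar voltage and independent additive noise, coupled through finitely many averages of slow synaptic variables. For initial data concentrating on finitely many attractive clusters, we prove convergence through any finite number of transversal folds, as size and coupling diverge at arbitrary relative rates. If the departure of the whole cluster would reverse the drift towards the fold, the cluster splits: a deterministic fraction, strictly between 0 and 1, jumps to another balanced voltage. This fraction depends on the noise, which is otherwise absent from the limit. It is the explosion probability of a Riccati diffusion driven by the law of its own explosion time. We show that it tends to 1 for weak noise. It is always at least the final size of a Kermack–McKendrick epidemic, and converges to that size for strong noise.

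## 1. Introduction

Mean-field descriptions of large stochastic networks usually keep the total input to each agent bounded. Van Vreeswijk and Sompolinsky [1] proposed that networks with much stronger synapses can organize themselves so that large excitatory and inhibitory inputs cancel. Quiñinao and Touboul [2] formulated this as a general conjecture: as the coupling $\gamma$ diverges, the network collapses onto the *balance manifold*, the set of distributions on whose support the mean input vanishes, provided this set is attractive. In their neuronal examples, balanced distributions are Dirac masses in the voltage, while recovery and synaptic variables continue to evolve.

Concentration has been proved for electrical coupling [3, 4] and, along subsequences, for a one-dimensional mean-field equation with separable coupling [2]. For additive synaptic currents, MacLaurin and Vilanova [5, 6] derived the limit dynamics up to the time at which the balanced state loses stability. Nothing prevents the slow evolution from reaching such a time. With a nonlinear synaptic current, such as the NMDA current [7], several balanced voltages can coexist, and the occupied one can disappear in a fold.

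This raises a question. *When a cluster reaches a fold, do all of its neurons leave together? If not, how many leave?* To leading order they have the same voltage and receive the same input, so one might expect a collective jump. However, the first neurons to leave change the drift of the synaptic variables, and may restore the equilibrium in time for the others.

For coupling through slow synaptic variables and for transversal folds, we show that these two effects act on exactly the same timescale. We determine the resulting proportions and prove that the network converges to the corresponding piecewise continuous dynamics. No relation between $\gamma$ and the network size is needed.

The closest work we know is that of Herrmann, Niethammer and Velázquez on bistable particles with a prescribed mean. They formally derived a mass-splitting problem for an unstable peak [8], and proved continuous mass transfer in a Kramers regime [9]. Their feedback is instantaneous, whereas ours is integrated by the synapses.

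Several ingredients come from elsewhere. The critical noise scaling for a single variable crossing a fold is classical [10]. Without feedback, our Riccati equation is the time reversal of the diffusion that characterizes the Tracy–Widom laws [11], whose strong-noise limit was studied in [12]. Interaction through hitting times is familiar from integrate-and-fire networks [13]. To our knowledge, the self-consistent Riccati problem, its sharp lower bound and the limit theorem are new.

Section 2 sets up the model and the splitting rule, and Section 3 applies the rule to an inhibitory network. Section 4 explains the mechanism informally. Section 5 states the theorems, which are proved in Appendices A–C.

## 2. Mathematical framework and splitting rule

Neuron $i\in\{1,\dots,n\}$ belongs to a population $p_i\in\{1,\dots,P\}$. It has a voltage $x^i\in\mathbb R$ and slow variables $z^i$ in a closed set $Z\subset\mathbb R^d$. The label $p_i$ is stored as a constant coordinate of $z^i$. The network is

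$$
\begin{aligned}
dx^i_t&=\big(f(x^i_t,z^i_t)+\gamma F_{p_i}(x^i_t,m^n_t)\big)dt+\sigma\,dW^i_t,\\
dz^i_t&=g(x^i_t,z^i_t)\,dt,\qquad m^n_t=\frac1n\sum_{j}\beta(z^j_t)\in\mathbb R^k .
\end{aligned}\tag{2.1}
$$

Here $\sigma>0$, and the Brownian motions $W^i$ are independent of one another and of the initial data. We write $\mu^n_t$ for the empirical measure of the $(x^i_t,z^i_t)$.

**Hypothesis (H).** The $F_p$ are smooth, $\beta$ is $C^2$, and $f,g$ are locally Lipschitz, with $|g(x,z)|\le C(1+|x|+|z|)$. The set $Z$ is invariant under $\dot z=g(x_t,z)$ for every continuous path $x$. The functions $\beta$ and $h:=D\beta\,g$ are bounded on $\mathbb R\times Z$. Solutions of (2.1) do not explode.

Thus $\dot m^n_t=\langle\mu^n_t,h\rangle$, and $m^n$ is Lipschitz uniformly in $n$ and $\gamma$.

The chemically coupled FitzHugh–Nagumo network of [2] satisfies (H). There $m$ consists of the mean excitatory and inhibitory conductances, and $F_p(x,m)=\alpha_{Ep}(x)m_E+\alpha_{Ip}(x)m_I$ with affine $\alpha_{Ep},\alpha_{Ip}$. Folds can appear when these functions are nonlinear.

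A *clamped state* is a probability measure $\mu=\sum_a\delta_{\xi_a}\otimes\nu_a$ made of finitely many *clusters*. Each $\nu_a$ is nonzero, compactly supported and carried by one population $p_a$. The pairs $(p_a,\xi_a)$ are distinct, and

$$F_{p_a}(\xi_a,m)=0,\qquad m=\langle\mu,\beta\rangle .$$

Such states lie on the balance manifold. A cluster is *attractive* if $\partial_xF_{p_a}(\xi_a,m)<0$. A *slow motion* is a path of clamped states in which each $\xi_a(t)$ is continuous and $\nu_a(t)$ is transported by $\dot z=g(\xi_a(t),z)$. Slow motions involve neither $f$ nor $\sigma$.

**Definition 2.1.** A clamped state $\mu$ is a *transversal fold* if all its clusters are attractive except one, $\delta_\xi\otimes\nu$, which satisfies the following conditions, possibly after the change of variable $x\mapsto-x$. We write $F=F_p$ for its population $p$.

1. $\partial_xF(\xi,m)=0$ and $A:=\frac12\partial_x^2F(\xi,m)>0$.
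2. $F(\cdot,m)$ has a first zero $\xi'>\xi$, and $\partial_xF(\xi',m)<0$.
3. $v_0>0$, where, for $q\in[0,1]$,
$$\mu^{[q]}=\mu+q(\delta_{\xi'}-\delta_\xi)\otimes\nu,\qquad v_q=\nabla_mF(\xi,m)\cdot\langle\mu^{[q]},h\rangle .$$

The number $v_q$ is the drift towards the fold after a fraction $q$ of the cluster has moved to $\xi'$. We set

$$R=1-\frac{v_1}{v_0},\qquad \varepsilon=\sigma\sqrt{A/v_0},\tag{2.2}$$

so that $v_q=v_0(1-Rq)$.

The splitting rule is expressed through the Riccati diffusion

$$dX_t=(X_t^2+\lambda(t))\,dt+\varepsilon\,dB_t,\tag{2.3}$$

which we set equal to $+\infty$ after its explosion. Call a continuous $\lambda:\mathbb R\to\mathbb R$ *admissible* if $\limsup_{t\to-\infty}\lambda(t)/|t|<0$. Let $X^\lambda$ be the increasing limit, as $s\downarrow-\infty$, of the solutions started from $-\infty$ at time $s$. Let $\tau^\lambda$ be its explosion time, and $G_\lambda(t)=\mathbb P(\tau^\lambda\le t)$. Theorem 5.1 shows that

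$$\lambda(t)=t-R\int_{-\infty}^tG_\lambda(s)\,ds\tag{2.4}$$

has a unique admissible solution $\lambda_*$. The *splitting fraction* is

$$\Pi(R,\varepsilon)=\mathbb P(\tau^{\lambda_*}<\infty).$$

**Definition 2.2.** A *splitting path* on $[0,T]$ is a right-continuous path of clamped states with finitely many *fold times* $t_j\in(0,T)$, such that:

- between fold times it is a slow motion, up to and including its one-sided limits;
- all clusters are attractive at every other time;
- $\mu_{t_j-}$ is a transversal fold, and $\mu_{t_j}=\mu_{t_j-}^{[\Pi(R,\varepsilon)]}$ with $R,\varepsilon$ given by (2.2).

## 3. Asymptotic behaviors of an inhibitory network with a nonlinear excitatory drive

Consider one population with synaptic variable $z=s\in[0,1]$, and let

$$\beta(s)=s,\qquad \dot s=\Theta(x)-s,\qquad F(x,m)=\alpha_E(x)-m(x-E_I).$$

The smooth sigmoid $\Theta$ equals $0$ for $x\le-\frac12$ and $1$ for $x\ge\frac12$, and $f$ is the FitzHugh–Nagumo cubic. We take $E_I<-3$ and a smooth Lipschitz drive $\alpha_E$ such that

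$$\alpha_E(x)=(x-E_I)\Big(\frac12+\frac x4-\frac{x^3}{12}\Big)\quad\text{on }[-3,3].$$

There is a lower attractive voltage when $m>\frac13$ and an upper one when $m<\frac23$. If a fraction $q$ of the neurons is on the upper branch, the slow motion is $\dot m=q-m$.

For $q<\frac13$, the lower cluster reaches a transversal fold at $m=\frac13$, with $\xi=-1$ and $\xi'=2$. Up to the common factor $\xi-E_I$, we have $A=\frac14$, $v_0=\frac13-q$ and $v_1=-\frac23$. The fraction left on the lower branch is therefore

$$M(q)=(1-q)\big(1-\Pi(R,\varepsilon)\big),\qquad R=\frac{3(1-q)}{1-3q},\quad \varepsilon^2=\frac{3\sigma^2}{4(1-3q)} .$$

The same formulas hold at $m=\frac23$ with the branches exchanged. The theorems of Section 5 give the following description of the limit $n,\gamma\to\infty$.

**Corollary 3.1.** *Start with all neurons on the lower branch.*

1. *For small $\sigma$, the limit alternates forever between the two folds, and a cluster splits at each of them. For a suitable two-cluster initial state, $m$ is periodic and nonconstant.*
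2. *For large $\sigma$, there is exactly one fold, after which the limit converges to a two-cluster equilibrium. The upper cluster has mass at least $0.5828\ldots$, the positive root of $1-q=e^{-3q/2}$. Its mass tends to this value as $\sigma\to\infty$.*

*Proof.* For $q\in[0,\frac16]$ we have $R\in[3,5]$ and $\varepsilon^2\le\frac32\sigma^2$. By Theorem 5.1, for small $\sigma$ the map $M$ sends $[0,\frac16]$ continuously into $(0,\frac16]$. Each fold is then followed by the opposite one, at least $\frac13$ later because $|\dot m|\le1$. A fixed point of $M$ gives a periodic $m$.

For large $\sigma$, the first fold leaves a mass $q=\Pi(3,\sigma\sqrt3/2)$ on the upper branch. Theorem 5.1 gives the stated bound and limit, so $q\in(\frac13,\frac23)$. Hence $m\to q$ without another fold. ∎

Noise thus decides whether the limit oscillates, although the width of every cluster vanishes. In the periodic regime, individual neurons skip transitions at random (Remark 5.3).

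## 4. Two heuristic viewpoints on the splitting

The arguments in this section are formal.

### 4.1. Rescaling near the fold

Near a fold, $F\approx\Delta(m)+A(x-\xi)^2$, where $\dot\Delta\approx v_0(1-Rq)$ and $q$ is the fraction that has left. Measure voltage in units of $\ell$, time in units of $\theta$, and $\Delta$ in units of $A\ell^2$, with

$$\ell=\Big(\frac{v_0}{A^2\gamma}\Big)^{1/3},\qquad\theta=(Av_0\gamma^2)^{-1/3}.\tag{4.1}$$

Then $\gamma A\ell\theta=1$, $v_0\theta=A\ell^2$ and $\sigma^2\theta/\ell^2=\varepsilon^2$. The coupling disappears, while noise and feedback both remain of order one. Departure towards $\xi'$ becomes explosion, and we obtain (2.3)–(2.4).

### 4.2. Strong noise and epidemics

For strong noise, neurons escape well before $\lambda$ reaches zero, at a rate $r(\lambda)$ that depends only on the current value of $\lambda$. Then $\dot G=r(\lambda)(1-G)$ and $\dot\lambda=1-RG$. If $R>1$, the parameter $\lambda$ comes from $-\infty$ and returns there, so $\int r(\lambda)\dot\lambda\,dt=0$. This reads $\Psi(\Pi)=0$, where

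$$\Psi(q)=\int_0^q\frac{1-Ru}{1-u}\,du=Rq+(R-1)\log(1-q).\tag{4.2}$$

It is the final-size equation of Kermack and McKendrick [14], with reproduction number $R/(R-1)$. At finite noise the escape rate lags behind $\lambda$, which should increase the number of departures.

## 5. Theoretical results

For $R>1$, let $\Pi_\infty(R)\in(1/R,1)$ be the positive zero of $\Psi$:

$$1-\Pi_\infty=\exp\Big(-\frac{R}{R-1}\,\Pi_\infty\Big).$$

**Theorem 5.1.** *For every $R\in\mathbb R$ and $\varepsilon>0$, equation (2.4) has a unique admissible solution. Moreover:*

1. *If $R\le1$, then $\Pi(R,\varepsilon)=1$.*
2. *If $R>1$, then $\Pi_\infty(R)\le\Pi(R,\varepsilon)<1$.*
3. *On $\{R>1,\ \varepsilon>0\}$, the function $\Pi$ is continuous. It tends to $1$ as $\varepsilon\to0$, locally uniformly in $R$. For fixed $R>1$, it tends to $\Pi_\infty(R)$ as $\varepsilon\to\infty$.*

A cluster therefore splits exactly when $v_1<0$. Since $\Pi>1/R$ in that case, the network then moves away from the fold at a strictly positive speed.

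The proof is in Appendix B. The lower bound rests on a comparison principle for explosion rates (Lemma B.1), which follows from a log-concavity property of the Riccati flow.

**Theorem 5.2.** *Assume (H).*

1. *A clamped state with attractive clusters is the initial value of a splitting path on some interval, and determines that path. If the last slow motion of such a path reaches an attractive state or a transversal fold, the path extends beyond it.*
2. *Let $(\mu_t)_{t\le T}$ be a splitting path. Let $n\to\infty$ and $\gamma\to\infty$ at arbitrary relative rates, and suppose that $\mu^n_0\to\mu_0$ weakly in probability. Then $\mu^n_t\to\mu_t$ weakly in probability at every time that is not a fold time. Also, $m^n_t\to\langle\mu_t,\beta\rangle$ uniformly on $[0,T]$ in probability.*

The proof, in Appendix C, has three parts.

- A barrier estimate confines almost all neurons away from folds, and limits early departures near a fold.
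- The fold is studied from a stopping time. This is needed because the fluctuations of $m^n$ can be much larger than the window $\gamma^{-2/3}$.
- Every subsequential limit in that window solves (2.4) up to a time shift, and uniqueness identifies the fraction that leaves.

**Remark 5.3.** At a non-fold time, append to $z^i$ a frozen copy of the current state and apply the theorem again. Repeating this gives the joint empirical law at finitely many non-fold times. In the limit, a neuron in a folding cluster jumps with probability $\Pi$, independently of its past.

## 6. Discussion and Conclusion

For the networks considered here, a transversal loss of attractivity leads to a new balanced state, which may contain one more cluster. The limit is the same along every route through the double limit of [2]. It cannot be found from the balance condition and the slow equations alone, because the mass transferred at a fold depends on $\sigma$.

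The results do not cover tangential, simultaneous or accumulating folds. They also exclude instantaneous synapses, as in the one-dimensional theorem of [2], for which [9] suggests a continuous transfer of mass. We have not obtained a rate of convergence, nor proved that $\Pi$ is monotone in $\varepsilon$.

## Appendix A. A priori bounds

**Lemma A.1 (barrier).** *There is a universal constant $C_0$ with the following property. Let $B^1,\dots,B^n$ be independent Brownian motions in a common filtration, and let $dU^i=b^i\,dt+\sigma\,dB^i$ between finite stopping times $S\le T_i$. Let $D$ be a positive adapted process and $I$ a constant. Suppose that, for $t\in[S,T_i]$,*

$$b^i_t\le-D_t\ \text{ whenever }U^i_t\in[c,c+\eta],\qquad C_0\sigma^{14}\eta^{-8}\int_S^{T_i}D_t^{-6}dt\le I .$$

*Let $N$ count the indices for which $U^i_S\le c$ and $U^i$ reaches $c+\eta$ by time $T_i$. Then $\mathbb Ee^N\le e^{nI}$. In particular, $\mathbb EN\le nI$ and $\mathbb P(N/n\ge I+u)\le e^{-nu}$.*

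*Proof.* Keep only the indices with $U^i_S\le c$, and stop each at $T_i$ or on reaching $c+\eta$. Let $\phi(u)=w^8$, with $w=(u-c)_+/\eta\in[0,1]$. Then

$$b^i\phi'+\frac{\sigma^2}2(\phi''+\phi'^2)\le\eta^{-2}w^6(60\sigma^2-8D\eta w)\le C_0\sigma^{14}\eta^{-8}D^{-6}.$$

With $\mathcal M=\sum_i\int\sigma\phi'(U^i)\,dB^i$, Itô's formula gives $N\le nI+\mathcal M-\frac12\langle\mathcal M\rangle$. The stochastic exponential of $\mathcal M$ has expectation at most one. ∎

We now turn to (2.3), started from $x\in[-\infty,\infty)$ at time $s$. Put $w(t)=\int_s^t\lambda+\varepsilon(B_t-B_s)$. The Prüfer substitution $X=w+\tan\vartheta$ gives

$$\dot\vartheta=(\sin\vartheta+w\cos\vartheta)^2,\qquad\vartheta(s)=\arctan x.\tag{A.1}$$

Explosion occurs when $\vartheta$ reaches $\pi/2$, where $\dot\vartheta=1$. We use four facts.

**(P1)** The explosion time in $(s,\infty]$, and $X_t\in(-\infty,\infty]$ for $t>s$, depend continuously on $x$ and $w$. Here $w$ may be any locally bounded measurable function, with locally uniform convergence. This follows from (A.1).

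**(P2)** Solutions with the same noise are nondecreasing in $x$ and $\lambda$. Indeed, $D=X'-X$ solves $\dot D=(X+X')D+\lambda'-\lambda$.

**(P3)** Let $\varepsilon>0$, and consider solutions with the same initial condition and parameters $\lambda,\lambda'$ such that $\lambda-\lambda'\in L^2(s,t)$. Their laws on $[s,t]$ are equivalent, and every event $E$ satisfies

$$\big|\mathbb P_\lambda(E)^{1/2}-\mathbb P_{\lambda'}(E)^{1/2}\big|\le\frac{\|\lambda-\lambda'\|_{L^2(s,t)}}{2\varepsilon}.$$

By the Cameron–Martin formula, the two driving laws have Hellinger affinity $\exp(-\|\lambda-\lambda'\|^2/8\varepsilon^2)$, which gives the bound. The same argument applies to $X^\lambda$, with $s=-\infty$.

**(P4)** If $[c,c+1]\subset[-2,2]$ and $\lambda\le-8$ on $[s,t]$, an upward crossing of $[c,c+1]$ during $[s,t]$ has probability at most $C\varepsilon^{14}\int_s^t|\lambda|^{-6}$. This is Lemma A.1 with $n=1$ and $D=|\lambda|/2$.

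**Lemma A.2.** *Let $\lambda$ be admissible and $\varepsilon\ge0$.*

(a) *As $t\to-\infty$, $\mathbb P(\sup_{r\le t}X^\lambda_r>-1)=O(|t|^{-5})$. In particular, $G_\lambda(t)=O(|t|^{-5})$.*

(b) *As $s\to-\infty$, the solutions started at time $s$ from $-\infty$ and from $-1$ converge in probability to $X^\lambda$ at each time. Their explosion times converge in probability to $\tau^\lambda$.*

(c) *Suppose $\varepsilon_j\to\varepsilon$ and $\lambda_j\to\lambda$ locally uniformly, with $\lambda_j(t)\le t/2$ on a common left half-line. Then $\tau^{\lambda_j}\to\tau^\lambda$ in probability in $(-\infty,\infty]$.*

(d) *If $\varepsilon>0$, then $G_\lambda<1$ on $\mathbb R$. Neither $\tau^\lambda$ nor the explosion time from a given initial condition has an atom in $\mathbb R$.*

*Proof.* Part (a) follows from (P4) with $c=-2$. By (P1), $X^\lambda$ then solves (2.3).

For (b), call the two solutions $\underline X\le\overline X$. By (P4), $\overline X\le0$ on $[s,r]$ with probability $1-O(|r|^{-5})$, uniformly in $s$. On this event their difference satisfies $\dot D=(2\overline X-D)D\le-D^2$, so $D(r)\le1/(r-s)$. Since $\underline X_r\to X^\lambda_r$, we conclude by (P1), letting first $s$ and then $r$ tend to $-\infty$.

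For (c), $X^{\lambda_j}$ lies between the corresponding two solutions with probability $1-O(|s|^{-5})$, uniformly in $j$. Apply (P1) and then (b).

For (d), by (P4) the process with parameter $\min(\lambda,-K)$ survives until $t$ with positive probability when $K$ is large. By (P3), so does $X^\lambda$. Next, add $u\chi$ to $\lambda$, where $\chi\ge0$ is a nonzero bump supported strictly between the initial time and $t$. The events of explosion exactly at $t$ are disjoint for distinct $u\ge0$, by (P2) and uniqueness for (A.1). Their probabilities are continuous in $u$ by (P3), so they vanish. ∎

**Lemma A.3.** *If $\varepsilon>0$ and $\lambda$ is admissible and Lipschitz, then*

$$\mathbb P(1\le X^\lambda_t<\infty)\le C|\lambda(t)|^{-5}\qquad\text{whenever }\lambda(t)<0 .$$

*The constant depends only on $\varepsilon$ and on a bound for the Lipschitz constant.*

*Proof.* Compare a solution $X$ with the solution $X'$ having the same initial value and parameter $\lambda+u$, where $u=(\pi/2T_0)^2$. While $X\ge0$, their difference satisfies $\dot D\ge D^2+u$, which forces explosion within time $T_0$. So $X$ and $X'$ cannot both stay in $[0,\infty)$ for that long.

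By (P3), the probability that $X$ does so is at most $(2^{-1/2}+u\sqrt{T_0}/2\varepsilon)^2$. Fix $T_0$ such that this is at most $\frac34$. The bound is uniform in $\lambda$ and in the initial value.

Now assume $\lambda(t)\le-16$, and take $T$ proportional to $|\lambda(t)|$ such that $\lambda\le\lambda(t)/2$ on $[t-T,t]$. If $1\le X^\lambda_t<\infty$, then on this interval the process either stayed in $[0,\infty)$ or crossed $[0,1]$. The Markov property and (P4) bound the probability by $(3/4)^{\lfloor T/T_0\rfloor}+CT|\lambda(t)|^{-6}$. ∎

## Appendix B. Analysis of the self-consistent Riccati equation

This appendix proves Theorem 5.1.

### B.1. Well-posedness, threshold and weak noise

*Existence.* Let $\mathcal C$ be the set of $(1+|R|)$-Lipschitz functions with $|\lambda(t)-t|\le1/|t|$ for $t\le-t_0$. It is convex, and compact for locally uniform convergence. By (P4), $G_\lambda(t)\le C|t|^{-5}$ for $\lambda\in\mathcal C$ and $t\le-t_0$, with $C$ independent of large $t_0$.

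The right side of (2.4) therefore maps $\mathcal C$ into itself when $t_0$ is large. This choice is locally uniform in $(R,\varepsilon)\in\mathbb R\times[0,\infty)$. The map is continuous by Lemma A.2(c), so the Schauder–Tychonoff theorem gives a solution.

*Uniqueness.* Two admissible solutions both equal $t+O(|t|^{-4})$ at $-\infty$. Hence $\mathcal N(t)=\|\lambda-\lambda'\|_{L^2(-\infty,t)}$ is finite and vanishes at $-\infty$. On any half-line $t\le T$, (P3) and Lemma A.2(a) give

$$|G_\lambda-G_{\lambda'}|(t)\le C(1+|t|)^{-5/2}\mathcal N(t).$$

Integrating gives $|\lambda-\lambda'|(t)\le C(1+|t|)^{-3/2}\mathcal N(t)$. Thus $(\mathcal N^2)'\le C(1+|t|)^{-3}\mathcal N^2$, and $\mathcal N=0$. Since $G_\lambda$ is integrable at $-\infty$, it also follows that

$$\text{every admissible solution of }\dot\lambda=1-RG_\lambda\text{ is a time translate of }\lambda_*.\tag{B.1}$$

For the rest of this appendix, $\lambda=\lambda_*$ and $G=G_\lambda$.

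*Threshold.* With any constant parameter, the solution from $-\infty$ explodes within unit time with positive probability. Indeed, it does so when $w$ is a sufficiently steep line, hence by (P1) for all nearby $w$. By comparison and the Markov property, explosion is certain whenever $\lambda$ is bounded below on $[0,\infty)$.

If $R\Pi\le1$, then $\dot\lambda\ge0$, and so $\Pi=1$. This proves part 1, and shows that $R\Pi>1$ when $R>1$. In that case $\lambda$ is concave and tends linearly to $-\infty$ in both directions. For large $K$, the process with parameter $\min(\lambda,-K)$ survives forever with positive probability, by (P4). Equivalence of laws gives $\Pi<1$.

*Continuity.* Compactness, Lemma A.2(c,d) and uniqueness show that $\lambda(t)$ and $G(t)$ depend continuously on $(R,\varepsilon)$. For $R>1$, fix $0<c<R\Pi-1$, and choose $t$ with $\dot\lambda(t)<-c$ and $\lambda(t)<-K$. These inequalities persist for nearby parameters and, by concavity, at later times. Lemma A.3 and (P4) on $[1,2]$ give $0\le\Pi-G(t)\le CK^{-5}$ for those parameters. Hence $\Pi$ is continuous.

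*Weak noise.* Let $R_j\to R$ and $\varepsilon_j\to0$. Along a subsequence, the solutions converge to some $\bar\lambda$. By Lemma A.2(c), the explosion times converge to the deterministic explosion time $\bar\tau$ associated with $\bar\lambda$ and $\varepsilon=0$. If $\bar\tau=\infty$, then (2.4) gives $\bar\lambda(t)=t$, for which the noiseless equation explodes. So $\bar\tau<\infty$, and $\Pi(R_j,\varepsilon_j)\to1$.

### B.2. The lower bound

Write $H_\lambda=-\log(1-G_\lambda)$.

**Lemma B.1.** *Let $\varepsilon>0$, and let $\lambda_1,\lambda_2$ be admissible with $\lambda_1\le\lambda_2$ on $(-\infty,T]$. Then $H_{\lambda_2}-H_{\lambda_1}$ is nondecreasing on $(-\infty,T]$.*

*Proof.* Start both processes from $-1$ at time $s$, and replace their driving paths $w$ by step approximations of mesh $\delta$. Each step then consists of three operations: adding a centered Gaussian variable, shifting by the integral $a_j$ of $\lambda_j$ over the step, and following $\dot x=x^2$ for time $\delta$.

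Let $\Phi_j(x)=\mathbb P(X^j\le x)$, where exploded paths count as $+\infty$. We claim that, after each operation, $\Phi_1$ is log-concave, the two functions are positive on the same set, and $\Phi_2/\Phi_1$ is nondecreasing there. This holds initially.

Gaussian convolution preserves log-concavity [15] and makes both functions positive. It also preserves the monotone ratio, by the basic composition formula [16]. Explicitly, for a Gaussian density $k$ and $x<y$, the difference $(k*\Phi_1)(x)(k*\Phi_2)(y)-(k*\Phi_1)(y)(k*\Phi_2)(x)$ equals

$$\iint_{u<v}\big[k(x-u)k(y-v)-k(x-v)k(y-u)\big]\big[\Phi_1(u)\Phi_2(v)-\Phi_1(v)\Phi_2(u)\big]\,du\,dv,$$

and both brackets are nonnegative.

After the shifts $a_1\le a_2$, the ratio is

$$\frac{\Phi_2(x-a_2)}{\Phi_1(x-a_2)}\cdot\frac{\Phi_1(x-a_2)}{\Phi_1(x-a_1)}.$$

The second factor is nondecreasing because $\Phi_1$ is log-concave.

Finally, the flow replaces $\Phi_j(x)$ by $\Phi_j(x/(1+\delta x))$ for $x>-1/\delta$, and by $0$ elsewhere. The inner map is increasing and concave, and $\Phi_1$ is nondecreasing. The claim is therefore preserved.

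Mass is lost only during the flow, when the survival probability changes from $\Phi_j(\infty)$ to $\Phi_j(1/\delta)$. So the ratio of the second survival probability to the first cannot increase. Let $\delta\to0$ and then $s\to-\infty$, using (P1) and Lemma A.2(b,d). ∎

Let $R>1$, let $H=H_\lambda$, and let $\bar t$ be the first maximum point of the concave $C^1$ function $\lambda$. If $u>0$ and $\lambda(t+u)\ge\lambda(t)$, concavity gives $\lambda(\cdot+u)\ge\lambda$ on $(-\infty,t]$. By Lemma B.1,

$$H(\cdot+u)-H\ \text{ is nondecreasing on }(-\infty,t].\tag{B.2}$$

Taking $t+u\le\bar t$ shows that the continuous function $H$ is convex, hence absolutely continuous, on $(-\infty,\bar t\,]$.

Each level $l<\lambda(\bar t)$ is attained at two times $t_-(l)<\bar t<t_+(l)$. By (B.2), $H'(t_-(l))\le H'(t_+(l))$ for almost every $l$. Therefore

$$\int_{-\infty}^{\bar t}\dot\lambda\,dH=\int H'(t_-(l))\,dl\le\int H'(t_+(l))\,dl\le\int_{\bar t}^\infty|\dot\lambda|\,dH .$$

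Since $\dot\lambda=1-RG$ and $dH=dG/(1-G)$, this says that $\Psi(\Pi)\le0$. As $\Pi>0$ and $\Psi>0$ on $(0,\Pi_\infty)$, we obtain $\Pi\ge\Pi_\infty$.

### B.3. Strong noise

Fix $R>1$. Measure $X$, $t$ and $\lambda$ in units of $\varepsilon^{2/3}$, $\varepsilon^{-2/3}$ and $\varepsilon^{4/3}$. The noise becomes $1$, and

$$\lambda(t)=v\Big(t-R\int_{-\infty}^tG\Big),\qquad v=\varepsilon^{-2}\to0 .$$

For $l\le-1$, let $V(x)=x^3/3+lx$ and

$$u_l(x)=2r(l)\int_{-\infty}^x\int_{-\infty}^ye^{2V(y')-2V(y)}\,dy'\,dy,$$

with $r(l)$ chosen so that $u_l(\infty)=1$. Then $u_l'$ is positive and bounded, and $\frac12u_l''+(x^2+l)u_l'=r(l)$.

In the variables $\omega=y-y'$ and $c=(y+y')/2$, the exponent is $-2\omega c^2-\omega^3/6-2l\omega$. Integration in $c$ and Laplace's method give the classical formulas (see [12, §3])

$$\frac1{r(l)}=\sqrt{2\pi}\int_0^\infty e^{-2l\omega-\omega^3/6}\frac{d\omega}{\sqrt\omega},\qquad r(-\kappa^2)\sim\frac\kappa\pi e^{-8\kappa^3/3}\quad(\kappa\to\infty).\tag{B.3}$$

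Since $1/r$ is a Laplace transform, $r$ is increasing and log-concave.

For $l=-\kappa^2$ with $\kappa$ large, the region $\omega\le\kappa$ contributes $O(\kappa^{3/2}e^{-2\kappa^3/3})$ to $u_l(1)$. In the rest of the integration domain $c\le1-\kappa/2$, and the Gaussian tail contributes at most $e^{-2\kappa(\kappa/2-1)^2}$. Thus $u_l(1)=O(|l|^{-5})$. Also,

$$0\le\mathbb Eu_l(X_t)-G(t)\le u_l(1)+\mathbb P(1\le X_t<\infty).$$

Suppose $l_-\le\lambda\le l_+\le-1$ on $[t,t']$. Itô's formula for $u_{l_\pm}$ and Lemma A.3 give, uniformly for small $v$,

$$r(l_-)\int_t^{t'}(1-G)-\frac C{|l_+|^5}\le G(t')-G(t)\le r(l_+)\int_t^{t'}(1-G)+\frac C{|l_+|^5}.\tag{B.4}$$

Choose $\kappa\to\infty$ such that $r(-\kappa^2)=4\kappa v$, and set

$$s=4\kappa(vt+\kappa^2),\qquad y(s)=4\kappa(\lambda(t)+\kappa^2),\qquad\Gamma(s)=G(t).$$

Then $y(s)=s-R\int_{-\infty}^s\Gamma$. By (B.3), the ratio $r(-\kappa^2+y/4\kappa)/r(-\kappa^2)$ converges locally uniformly to $e^y$. By log-concavity, it is at most $e^{y/2}$ for $y\le-1$ and large $\kappa$.

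Consider a half-line on which $y\le-K-cu$ at distance $u$ from the endpoint, where $K\ge1$ and $c>0$. Summing (B.4) over unit intervals in $s$ bounds the variation of $\Gamma$ on that half-line by

$$C_c\big[e^{-K/2}+\kappa(\kappa^2+K/4\kappa)^{-4}\big].\tag{B.5}$$

Since $y(s)\le s$, this bounds $\Gamma(-K)$, and gives $\int_{-\infty}^{-K}\Gamma\le C(e^{-K/2}+\kappa^{-4})$. The functions $y$ are therefore locally bounded and uniformly Lipschitz. Along a subsequence, $y\to\bar y$ locally uniformly and $\Gamma\to\bar\Gamma$ pointwise. Passing to the limit in (B.4) on arbitrary intervals gives

$$\bar\Gamma'=e^{\bar y}(1-\bar\Gamma),\qquad\bar y'=1-R\bar\Gamma,\qquad\bar\Gamma(-\infty)=0,\quad\bar y(-\infty)=-\infty .$$

These equations imply $e^{\bar y}=\Psi(\bar\Gamma)$. Hence $\bar\Gamma$ increases to $\Pi_\infty$, and $\bar y'$ tends to $1-R\Pi_\infty<0$.

Fix $0<c<R\Pi_\infty-1$, and take $s$ large with $\bar y(s)<-K$ and $\bar y'(s)<-c$. By concavity, (B.5) applies on $[s,\infty)$ for large $\kappa$. Thus $\limsup(\Pi-\Gamma(s))\le C_ce^{-K/2}$. Letting $K$ and $s$ tend to infinity gives $\Pi\to\Pi_\infty$, and completes the proof of Theorem 5.1. ∎

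## Appendix C. The limit of large size and large coupling

Limits and $o(\cdot)$ terms are understood in probability. "Almost all neurons" means all but $o(n)$.

In each step, we follow only neurons whose initial $z^i$ lies in a fixed compact neighborhood of the limiting support. We stop following a neuron when its voltage leaves a large fixed interval. By (H), the followed states remain in a compact set, on which $f$ and $g$ are bounded and Lipschitz. These stopping times are included in the $T_i$ of Lemma A.1. Discarding $o(n)$ neurons changes $m^n$ and $\dot m^n$ by $o(1)$.

**Trapping.** Let $\zeta$ be a smooth function of $m$. Suppose that, during a bounded time interval, $F_p(x,m^n_t)\le-c<0$ whenever $x-\zeta(m^n_t)\in[\eta,2\eta]$. In this strip, $x^i-\zeta(m^n)$ has drift at most $C-c\gamma$. Lemma A.1 applies with $I=O(\gamma^{-6})$, so only $o(n)$ neurons of population $p$ starting below the strip cross it. The symmetric statement holds for downward crossings.

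### C.1. Local coordinates and existence

An attractive voltage extends to a smooth branch of zeros $\Xi_a(m)$. Near a transversal fold with parameter $m_*$, let $x_c(m)$ be the critical point of $F(\cdot,m)$ near $\xi$, and let $\Delta(m)=F(x_c(m),m)$. Then

$$F=\Delta(m)+\psi(x,m)^2,\qquad\psi=\sqrt{A(x,m)}\,(x-x_c(m)),$$

where $A(\cdot,\cdot)$ is smooth, $A(\xi,m_*)=A$ and $\nabla\Delta(m_*)=\nabla_mF(\xi,m_*)$.

We work in a small ball around $m_*$ and in an interval $|x-\xi|\le3\rho$ that contains no other zero of $F(\cdot,m_*)$. We choose them so that $A(x,m)/A\in[\frac12,2]$ and $\partial_x\psi\ge c_0>0$.

Define a continuous branch $\Xi$ by $\psi(\Xi(m),m)=-\sqrt{\max(-\Delta(m),0)}$. When $\Delta(m)<0$, it is the attractive zero near $\xi$, and

$$|\Xi(m')-\Xi(m)|\le C|\Delta(m)|^{-1/2}|m'-m|.\tag{C.1}$$

Using the scales (4.1), put

$$X^i_s=\frac{x^i_{\theta s}-x_c(m^n_{\theta s})}{\ell},\qquad\Lambda_s=\frac{\Delta(m^n_{\theta s})}{A\ell^2}.$$

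For neurons of population $p$ with $|x^i-\xi|\le3\rho$, we have

$$dX^i_s=\big(a^i_s(X^i_s)^2+\Lambda_s+O(\ell)\big)ds+\varepsilon\,dB^i_s,\qquad\dot\Lambda_s=\frac{\nabla\Delta(m^n_{\theta s})\cdot\langle\mu^n_{\theta s},h\rangle}{v_0}.\tag{C.2}$$

Here $a^i=A(x^i,m^n)/A$, and the $B^i$ are independent Brownian motions.

To construct a slow motion on a short interval, take a $\|h\|_\infty$-Lipschitz path $m$ with the prescribed initial value. Transport each $\nu_a$ by $\dot z=g(\Xi_a(m_t),z)$ and compute the mean of $\beta$. This is a continuous map of a compact convex set of paths into itself, so it has a fixed point.

After a fold with $R\le1$, only attractive clusters remain. After a fold with $R>1$, the initial derivative of $\Delta(m_t)$ is $v_0(1-R\Pi)<0$, so $\Xi(m_t)$ immediately becomes an attractive zero. This proves the existence and continuation statements of Theorem 5.2.

### C.2. Convergence between folds

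Consider a clamped state that either has only attractive clusters, or is of the form $\mu^{[q]}$ for a transversal fold $\mu$, with $q<1$ and $v_q<0$. We say that the network is *prepared* for this state at stopping times $T_n$ if $\mu^n_{T_n}$ converges to it. In the second case, we also require that $\Lambda_{T_n/\theta}\to-\infty$, and that only $o(n)$ neurons of population $p$ have both $X^i>1$ and $x^i\le\xi+\rho$ at that time.

**Proposition C.1.** *Let $(\mu_t)_{t_0\le t\le t_1}$ be a slow motion whose clusters are attractive for $t>t_0$. If the network is prepared for $\mu_{t_0}$ at times $T_n\to t_0$, then $\mu^n_t\to\mu_t$ for $t\in(t_0,t_1]$.*

*Proof.* It suffices to work up to $t_0+\delta$, with $\delta$ so small that $m^n$ stays where the branches are defined. By compactness, finitely many such steps cover the rest of the interval.

Assign each neuron to the nearest cluster of its population at time $T_n$. We claim that, for every small $\eta>0$, almost all neurons satisfy

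$$|x^i_t-\Xi_a(m^n_t)|\le3\eta\qquad\text{for }T_n\le t\le t_0+\delta.\tag{C.3}$$

For attractive clusters, this is trapping with $\zeta=\Xi_a$.

For a cluster leaving a fold, stop at the first time that $\dot\Lambda\ge v_q/(2v_0)$, or at $t_0+\delta$. Until then, $\int|\Lambda|^{-6}ds\le C|\Lambda_{T_n/\theta}|^{-5}=o(1)$. By (C.2) and Lemma A.1 on $[1,2]$, almost all neurons of the cluster keep $X^i<2$.

Given a small $\eta_0$, and taking $\delta$ small, trapping also keeps them above $\xi-2\eta_0$. Thus $\dot\Lambda=v_q/v_0+O(\eta_0+\delta)+o(1)$ up to the stopping time. For small $\eta_0$ and $\delta$, that time therefore equals $t_0+\delta$ with probability tending to one. In particular, $\Delta(m^n_t)$ stays negative.

Choose a smooth $\zeta$ with $|\zeta-\Xi|\le\eta/2$, and write

$$F=\big(\psi(x)-\psi(\Xi)\big)\big(\psi(x)+\psi(\Xi)\big).$$

If $x-\zeta\in[-2\eta,-\eta]$, both factors are at most $-c_0\eta/2$. If $x-\zeta\in[\eta,2\eta]$ and $x\le x_c+2\ell$, the first is at least $c_0\eta/2$ and the second at most $C\ell-c_0\eta/2$. Trapping, with each neuron stopped when $X^i=2$, proves (C.3).

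Let $e(t)=|m^n_t-m_t|$ and $k(t)=C(t-t_0)^{-1/2}$. After a fold, $\Delta(m_t)\le-c(t-t_0)$. In all cases, (C.1) and (C.3) therefore give $|x^i_t-\xi_a(t)|\le3\eta+k(t)e(t)$.

Let $\Phi^a_t$ be the flow of $g(\xi_a(t),\cdot)$ from time $t_0$. For almost all neurons,

$$|z^i_t-\Phi^a_t(z^i_{T_n})|\le o(1)+C\eta+C\int_{t_0}^tk\,e .$$

Averaging $\beta$ gives the same bound for $e(t)$. Since $k$ is integrable, Gronwall's lemma yields $\sup e\le o(1)+C\eta$. Letting $\eta\to0$ proves the proposition. ∎

### C.3. Passage through a fold

**Proposition C.2.** *Let a slow motion, attractive before $t_*$, reach a transversal fold $\mu_*$ at $t_*$. Suppose that $\mu^n_t\to\mu_t$ for all $t<t_*$ close to $t_*$. Then the network is prepared for $\mu_*^{[\Pi]}$ at some stopping times $T_n\to t_*$.*

*Proof.* **Step 0: reduction to the folding cluster.** Shortly before $t_*$, this cluster lies strictly below $x_c(m_t)$, and $\Delta(m_t)<0$. A diagonal argument gives deterministic times $t_n\uparrow t_*$ such that

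$$\mu^n_{t_n}\to\mu_*,\qquad\Lambda_{t_n/\theta}\to-\infty,\qquad\frac1n\sum_{i\in J}\delta_{(x^i_{t_n},z^i_{t_n})}\to\delta_\xi\otimes\nu .$$

Here $J$ is the set of neurons of population $p$ with $x^i\ge\xi-\rho$ and $X^i\le-2$ at time $t_n$.

Choose $\delta_n\to0$ with $|\Delta(m^n_{t_n})|=o(\delta_n)$, which implies $\theta=o(\delta_n)$. We work on $[t_n,t_n+\delta_n]$ and cap all stopping times at its end.

On this interval, $m^n=m_*+o(1)$. By trapping, almost all neurons outside $J$ keep their states up to $o(1)$. Almost all neurons in $J$ keep $z^i$ up to $o(1)$ and satisfy

$$\xi-o(1)\le x^i_t\le\xi'+o(1).\tag{C.4}$$

Hence, uniformly on the interval,

$$\dot\Lambda_s=1+\frac1n\sum_{i\in J}\varphi(x^i_{\theta s},z^i_{t_n})+o(1),\tag{C.5}$$

where $\varphi(x,z)=v_0^{-1}\nabla\Delta(m_*)\cdot(h(x,z)-h(\xi,z))$. This function is bounded and continuous. It vanishes at $x=\xi$, and $\int\varphi(\xi',z)\,\nu(dz)=-R$.

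**Step 1: approach.** Let $S_K$ be the first rescaled time at which $\Lambda\ge-K$. Fix a large $L$, and let $S'$ be the minimum of $S_L$ and the first time that $\dot\Lambda\le\frac12$.

For $K\ge L$, we have $\int|\Lambda|^{-6}ds\le K^{-5}$ up to $S'\wedge S_K$. By Lemma A.1 on $[-2,-1]$, at most $(CK^{-5}+o(1))n$ neurons of $J$ reach $X^i=-1$ by that time. Almost all the others have $x^i=\xi+o(1)$.

Taking $K=L$ in (C.5) gives $|\dot\Lambda-1|\le CL^{-5}+o(1)$ up to $S'$. We fix $L$ so large that $S'=S_L$ with probability tending to one. Then

$$S_L-t_n/\theta\le2|\Lambda_{t_n/\theta}|=o(\delta_n/\theta),\qquad 0\le S_L-S_K\le2(K-L).$$

**Step 2: the fold window.** The functions $\lambda^n(s)=\Lambda_{S_L+s}$ are uniformly Lipschitz on intervals exhausting $\mathbb R$. We claim that they converge locally uniformly to the translate $\lambda$ of $\lambda_*$ that first reaches $-L$ at time $0$. We also claim that, for every $s$,

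$$\frac1n\sum_{i\in J}\delta_{\left(z^i_{t_n},\,X^i_{S_L+s},\,x^i_{\theta(S_L+s)}\right)}\to\nu\otimes\operatorname{Law}\big(X^\lambda_s,\ \xi+(\xi'-\xi)\mathbf 1_{\tau^\lambda\le s}\big),\tag{C.6}$$

with the second coordinate in $[-\infty,\infty]$.

For each integer $K\ge L$, the processes $B^{i,K}=B^i_{S_K+\cdot}-B^i_{S_K}$ are independent Brownian motions, independent of the past. The conditional law of large numbers gives

$$\frac1n\sum_{i\in J}\delta_{(z^i_{t_n},B^{i,K})}\to\nu\otimes\mathbb W,\tag{C.7}$$

where $\mathbb W$ is Wiener measure.

Every subsequence has a further subsequence along which (C.7) and the statements of Steps 0–1 hold almost surely for all $K$. Fix such an outcome. It now suffices to identify subsequential limits of a deterministic sequence.

We may thus assume that $\lambda^n$ converges to some $\lambda$, and that $S_K-S_L\to s_K$ for every $K$. Then $\lambda(s_K)=-K$ and $s_K\to-\infty$. Since $\dot\lambda\ge\frac12$ on $(-\infty,0]$, the limit is admissible.

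Fix $K$ and choose $i$ uniformly in $J$. After extraction and Skorokhod representation, $(z^i_{t_n},X^i_{S_K},B^{i,K})$ converges almost surely to some $(z,x,B)$, and the chosen neuron satisfies (C.4). By (C.7), $B$ is a Brownian motion independent of $z$. By Step 1, $x\in[-\infty,-1]$ outside an event of probability $O(K^{-5})$.

Outside that event, let $X$ be the pathwise solution of (2.3) with parameter $\lambda$ and noise $B$, started from $x$ at time $s_K$. Let $\tau$ be its explosion time. We show that

$$\big(X^i_{S_L+s},\,x^i_{\theta(S_L+s)}\big)\to\begin{cases}(X_s,\xi),&s_K<s<\tau,\\(+\infty,\xi'),&s>\tau.\end{cases}\tag{C.8}$$

Let $\tau_n$ be the time, measured from $S_L$, at which $x^i$ first reaches $\xi+2\rho$ after $S_K$. Until then, (C.2) gives $X^i=w_n+\tan\vartheta_n$, where $w_n\to w$ and

$$\dot\vartheta_n=a^i(\sin\vartheta_n+w_n\cos\vartheta_n)^2 .$$

While $\vartheta_n$ stays a fixed distance below $\pi/2$, (C.4) implies $x^i=\xi+o(1)$, and so $a^i\to1$. Hence $\vartheta_n$ converges to the solution of (A.1) before $\tau$. This is the first case of (C.8). If $\tau<\infty$, then $\tau_n\to\tau$, because $\dot\vartheta_n\ge\frac14$ near $\pi/2$.

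After $\tau_n$, the voltage solves $dx^i=\gamma\theta F\,ds+O(\theta)\,ds+\varepsilon\ell\,dB^i$. The integrals of the last two terms vanish uniformly on bounded intervals. Also, $\gamma\theta\to\infty$, and $F$ is bounded below by a positive constant on $[\xi+\rho,\xi'-\eta]$. Thus $x^i\ge\xi'-2\eta$ from time $\tau_n+o(1)$ onwards, on any bounded interval. With (C.4), this gives the second case.

The solution $X$ lies between those started from $-\infty$ and from $-1$ at time $s_K$. These depend only on $B$, so they are independent of $z$. Letting $K\to\infty$ and using Lemma A.2(b,d) proves (C.6) for this $\lambda$.

Substituting (C.6) into (C.5) and integrating gives $\dot\lambda=1-RG_\lambda$. By (B.1), $\lambda$ is the stated translate of $\lambda_*$. All subsequential limits agree, which proves both claims.

**Step 3: exit.** As $s\to\infty$, we have $G_\lambda(s)\to\Pi$. If $R>1$, then also $v_\Pi<0$ and $\lambda(s)\to-\infty$, and Lemma A.3 gives $\mathbb P(1\le X^\lambda_s<\infty)\to0$. Choose $s_n\to\infty$ sufficiently slowly. By (C.6) and Step 0, the network is prepared for $\mu_*^{[\Pi]}$ at the stopping times $T_n=\theta(S_L+s_n)$. ∎

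Applying Propositions C.1 and C.2 alternately proves convergence at every non-fold time. Since the $m^n$ are uniformly Lipschitz, their convergence is uniform. Every clamped state is a limit of empirical measures, so convergence also implies uniqueness of the splitting path. This completes the proof of Theorem 5.2. ∎
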